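\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=27mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\tr}{tr}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Inadmissibility of model selection by AIC, corrected AIC and BIC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Gaussian linear regression with unknown covariance, the corrected Akaike information criterion is known to be inadmissible as an estimator of the Kullback--Leibler discrepancy. We prove that it is also inadmissible as a way of choosing a model. For a single response and five or more nested candidates, another rule for choosing among the same maximum likelihood fits has strictly smaller expected discrepancy at every parameter value. This holds for every design of full rank and every sample size at which the criterion is defined, and it holds for AIC and BIC too. We obtain the same conclusion for subset selection with any number of responses and at least three optional covariates: at every sample size for orthogonal designs, and above an explicit sample size for other designs. Under squared error, by contrast, all selection rules are known to be admissible.
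\end{abstract}

\section{Introduction}

Let $Y$ be an $n\times q$ matrix of responses following the Gaussian linear model
\begin{align}
Y\sim {\rm N}_{n,q}(XB,I_n,\Sigma), \label{model}
\end{align}
where $X\in\mathbb{R}^{n\times p}$ is known and has rank $p$, while $B\in\mathbb{R}^{p\times q}$ and $\Sigma\succ O$ are unknown. Throughout, $n\ge p+q+2$. A subset $J\subset\{1,\dots,p\}$ specifies the submodel that uses only the columns of $X$ indexed by $J$. Its maximum likelihood fit $(\hat B_J,\hat\Sigma_J)$ is judged by the Kullback--Leibler discrepancy
\begin{align}
d_J&=-2\int p(\widetilde Y\mid B,\Sigma)\log p(\widetilde Y\mid\hat B_J,\hat\Sigma_J)\,{\rm d}\widetilde Y \label{disc}\\
&=nq\log(2\pi)+n\log\det\hat\Sigma_J+\tr\big[\hat\Sigma_J^{-1}\{n\Sigma+(\hat B_J-B)^\top X^\top X(\hat B_J-B)\}\big].\nonumber
\end{align}
The Akaike information criterion \citep[AIC;][]{Akaike} and its corrected version \citep[AICc;][]{Sugiura,Hurvich,Bedrick} estimate the mean of $d_J$. One selects the candidate with the smallest criterion in the hope of making $d_J$ small.

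Working in the loss estimation framework of \citet{Johnstone}, \citet{Matsuda} proved that AICc is inadmissible as an estimator of the realized discrepancy. In a simulation with ten nested models, his modified criterion also found the true order more often than AICc did. Better selection is one of the motivations for studying loss estimators \citep{FW}. However, a better estimate of each loss need not lead to a better choice. It has remained unclear whether the \emph{choice} made by AICc can be improved uniformly under the loss for which the criterion was derived.

Earlier results suggest that it cannot. \citet{Kempthorne} proved that under squared error every rule for selecting among least squares fits is admissible. \citet{Stone81} proved the admissibility of a natural selection rule under a loss that includes a cost for complexity, and \citet{Stone82} proved a local asymptotic admissibility property of Akaike-type rules.

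We show that under the loss \eqref{disc} the choice can be improved. In each of the following two settings, the rule that minimizes AIC, AICc or BIC \citep{Schwarz} has strictly larger risk than another selection rule, at every $(B,\Sigma)$.
\begin{itemize}
\item \emph{Order selection} (Theorem~\ref{th_order}): $q=1$ and there are at least five nested candidates. No further condition on $X$ or $n$ is needed.
\item \emph{Subset selection} (Theorem~\ref{th_subset}): $q$ is arbitrary and at least three covariates are optional. We require that three of the coefficient estimates be uncorrelated, or that $n$ exceed an explicit bound depending on their correlations.
\end{itemize}
The dominating rule uses the same candidates and the same fits. It involves no shrinkage, model averaging or adjustment of $\hat\Sigma_J$. To our knowledge, these are the first inadmissibility results for the three criteria within the class of selection rules for \eqref{model}. The gain that our proof guarantees is extremely small, and we do not propose the dominating rule for practical use.

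Section~\ref{sec:setting} formulates the decision problem. Section~\ref{sec:general} gives a geometric condition for inadmissibility, which Sections~\ref{sec:order} and~\ref{sec:subset} verify in the two settings. Section~\ref{sec:examples} contains examples and Section~\ref{sec:concl} lists the cases left open. The technical lemmas are proved in the Appendix.

\section{Model selection as a decision problem}\label{sec:setting}

\subsection{General setting}

Fix a family $\mathcal J$ of subsets of $\{1,\dots,p\}$. A \emph{selection rule} $\phi$ assigns to each $Y$, measurably, a probability vector $(\phi_J(Y))_{J\in\mathcal J}$. Its risk is
\begin{align*}
{\rm Risk}(\phi)={\rm E}_{B,\Sigma}\Big[\sum_{J\in\mathcal J}\phi_J(Y)\,d_J\Big],
\end{align*}
which is finite because $n\ge p+q+2$. The matrix $B$ is unrestricted, so the submodels may be false. We call a rule \emph{strictly dominated} if some nonrandomized selection rule has strictly smaller risk at every $(B,\Sigma)$. A strictly dominated rule is inadmissible.

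We study the rule $\phi^*$ that minimizes $\log\det\hat\Sigma_J+\pi_J$ over $\mathcal J$, where the $\pi_J$ are constants. The three standard criteria correspond to
\begin{align}
\pi_J^{\rm AIC}=\frac{2q|J|}{n},\qquad
\pi_J^{\rm AICc}=\frac{q(n+|J|)}{n-|J|-q-1},\qquad
\pi_J^{\rm BIC}=\frac{q|J|\log n}{n}. \label{pen}
\end{align}
Ties have probability zero and may be broken in any measurable way.

\subsection{Existing results}

The two closest results are recalled for comparison. Our proofs do not use them.

\begin{proposition}\citep{Matsuda}
Let $q=1$ and $p\ge5$, and write $(\hat\beta,\hat\sigma^2)$ for the fit of the full model. If $0<c\le 4n^2(p-4)/\{(n-p)(n-p+2)\}$, then ${\rm AICc}-c\hat\sigma^2\|X\hat\beta\|^{-2}$ dominates ${\rm AICc}$ in mean squared error as an estimator of the discrepancy of this fit.
\end{proposition}

The same paper proves a version for several responses.

\begin{proposition}\citep{Kempthorne}\label{prop_k}
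Let $q=1$ and replace $d_J$ by the squared error $\|X\hat B_J-XB\|^2$. Then every selection rule is admissible among selection rules.
\end{proposition}

One can understand Proposition~\ref{prop_k} as follows. All least squares fits are equidistant from one half of the full fit, and that point is the posterior mean of $XB$ under a suitable normal prior. Hence all selection rules are Bayes for one prior. This argument is not available for \eqref{disc}, where each candidate carries its own variance estimate.

\subsection{Canonical form}

Let the columns of $U\in\mathbb{R}^{n\times p}$ be an orthonormal basis of the column space of $X$. Put
\begin{align*}
Z=U^\top Y,\quad T=Y^\top Y,\quad S=T-Z^\top Z,\quad M=U^\top XB,\quad \Lambda=n\Sigma+M^\top M.
\end{align*}
Let $P_J$ be the orthogonal projection of $\mathbb{R}^p$ onto the span of the columns of $U^\top X$ indexed by $J$. Then $n\hat\Sigma_J=R_J:=T-Z^\top P_JZ$.

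The statistic $t=(Z,T)$ ranges over the open set $\{S\succ O\}$ in a Euclidean space $\mathbb{E}$ of dimension $D=pq+q(q+1)/2$, equipped with the Frobenius inner product. Since $Z\sim{\rm N}_{p,q}(M,I_p,\Sigma)$ and $S\sim W_q(n-p,\Sigma)$ are independent, $t$ has density $a(\theta)e^{\ip{\theta}{t}}\psi(t)$, where $a(\theta)>0$ and
\begin{align*}
\theta=(M\Sigma^{-1},-\Sigma^{-1}/2),\qquad \psi(t)=(\det S)^{(n-p-q-1)/2}.
\end{align*}
Every such $\theta$ belongs to the closed cone $\Theta\subset\mathbb{E}$ of pairs whose second component is negative semidefinite.

The rule $\phi^*$ minimizes $f_J(t)$, and $d_J$ equals $n\ell_J(t)$ plus a constant independent of $J$, where
\begin{align}
f_J(t)&=\log\det R_J+\pi_J,\qquad \nabla f_J=(-2P_JZR_J^{-1},\,R_J^{-1}),\label{f}\\
\ell_J(t)&=\log\det R_J+\tr\big[R_J^{-1}(\Lambda+T-2Z^\top P_JM)\big].\label{ell}
\end{align}
For a rule $\phi$ that depends only on $t$, we therefore have ${\rm Risk}(\phi^*)-{\rm Risk}(\phi)=n\,a(\theta)G_\theta(\phi)$ with
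\begin{align}
G_\theta(\phi)=\int\sum_{J\in\mathcal J}\{\phi_J^*(t)-\phi_J(t)\}\,\ell_J(t)\,e^{\ip{\theta}{t}}\psi(t)\,{\rm d}t. \label{gain}
\end{align}

Randomization can always be removed. The standardized residual $(Y-UZ)S^{-1/2}$ is independent of $t$, and its distribution is atomless and free of the parameters. A function of it is uniform on $(0,1)$ and can serve as the random number for $\phi$. Hence $\phi^*$ is strictly dominated as soon as some rule $\phi(t)$ has $G_\theta(\phi)>0$ at all parameter values.

\section{A sufficient condition for inadmissibility}\label{sec:general}

We begin with a simple observation. Suppose that $q=1$ and that there are two orthogonal covariates. Then $P_\emptyset+P_{12}=P_1+P_2$ and $R_\emptyset+R_{12}=R_1+R_2$, and \eqref{ell} gives
\begin{align*}
R_\emptyset\ell_\emptyset+R_{12}\ell_{12}-R_1\ell_1-R_2\ell_2
=R_\emptyset\log R_\emptyset+R_{12}\log R_{12}-R_1\log R_1-R_2\log R_2 .
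\end{align*}
The right side is free of the parameters, and it is almost surely positive by convexity. So a mixture of the two middle models beats a mixture of the two extreme models, whatever the truth may be. Near a point where $\phi^*$ jumps from $\emptyset$ to $\{1,2\}$, we can exchange one mixture for the other. The next definition generalizes this, allowing also small displacements of the boundaries between selection regions.

\begin{definition}\label{def}
A smooth submanifold $\mathcal N\subset\{S\succ O\}$ of positive dimension is an \emph{exchange manifold} if there is a set $\mathcal A\subset\mathcal J$, containing two strictly nested models, with the following properties.
\begin{enumerate}
\item[(i)] At every point of $\mathcal N$, the set of minimizers of $f_J$ is $\mathcal A$, and the gradients $\nabla f_J$, $J\in\mathcal A$, are linearly independent.
\item[(ii)] There are continuous functions $\alpha_J\in\mathbb{R}$ $(J\in\mathcal J)$, $v_J\in\mathbb{E}$ $(J\in\mathcal A)$ and $\Gamma>0$ on $\mathcal N$, free of the parameters, such that $\alpha_J\le0$ for $J\notin\mathcal A$,
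\begin{align}
\sum_{J\in\mathcal J}\alpha_J=0,\qquad \sum_{J\in\mathcal A}v_J=0,\qquad \sum_{J\in\mathcal A}\ip{v_J}{\nabla f_J}=0, \label{balance}
\end{align}
and, for every $t_0\in\mathcal N$ and every $(M,\Sigma)$,
\begin{align}
\sum_{J\in\mathcal J}\alpha_Jg_J(t_0)+\sum_{J\in\mathcal A}\ip{v_J}{\nabla g_J(t_0)}=\Gamma,
\qquad g_J(t):=\ell_J(t)e^{\ip{\theta}{t-t_0}}. \label{exchange}
\end{align}
Here $\alpha_J$, $v_J$ and $\Gamma$ are evaluated at $t_0$.
\end{enumerate}
\end{definition}

Lemma~\ref{lem_local} turns \eqref{exchange} into a modification of $\phi^*$, on a ball of radius $O(\rho)$, that lowers the risk whenever $\|\theta\|\le1/\rho$. This alone does not give domination. For larger $\theta$ the likelihood varies sharply across the ball, and the risk may rise.

The behavior for large $\theta$ is governed by the convex hull of the set on which two rules differ. \citet{Birnbaum} and \citet{Stein} used this fact to prove the admissibility of tests. We use it in the opposite direction, arranging infinitely many modifications so that the losses of each are outweighed by the gains of smaller ones placed farther out. For related ideas in other problems, see \citet{Shao}, who improved an estimator by perturbing it where it is not smooth, and \citet{CS}, who proved the inadmissibility of a standard multiple testing procedure.

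\begin{theorem}\label{th_general}
Let $\mathcal K$ be a nonempty finite set of points, each $t\in\mathcal K$ lying on an exchange manifold $\mathcal N_t$. Suppose that, for every $t\in\mathcal K$ and every nonzero $\theta\in\Theta$ normal to $\mathcal N_t$ at $t$,
\begin{align}
\ip{\theta}{t'-t}>0\quad\text{for some }t'\in\mathcal K. \label{hide}
\end{align}
Then $\phi^*$ is strictly dominated.
\end{theorem}

\begin{proof}
For each $t\in\mathcal K$ choose a basis of the tangent space of $\mathcal N_t$ at $t$. For each basis vector and for its negative, take a smooth curve in $\mathcal N_t$ that starts at $t$ with this velocity. Call the resulting curves $\gamma_1,\dots,\gamma_m$, and put $h_s(\theta)=\max_i\ip{\theta}{\gamma_i(s)}$. We claim that there are $s_0,c_0>0$ with
\begin{align}
h_{s'}(\theta)-h_s(\theta)\ge c_0(s'-s)\|\theta\|\qquad(0<s\le s'\le s_0,\ \theta\in\Theta). \label{grow}
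\end{align}

By homogeneity, let $\|\theta\|=1$. Put $b_t(\theta)=\max\{\ip{\theta}{\gamma_i'(0)}:\gamma_i(0)=t\}$. This is nonnegative, and it vanishes only if $\theta$ is normal to $\mathcal N_t$ at $t$. By \eqref{hide} and compactness, there is $c_0>0$ such that
\begin{align*}
b_t(\theta)+h_0(\theta)-\ip{\theta}{t}\ge2c_0
\end{align*}
for all $t\in\mathcal K$ and all unit vectors $\theta\in\Theta$. Let $i$ attain the maximum in $h_s(\theta)$, and let $t=\gamma_i(0)$. Comparison with all the curves gives $h_0(\theta)-\ip{\theta}{t}=O(s)$. Comparison with the curves starting at $t$ gives $\ip{\theta}{\gamma_i'(0)}\ge b_t(\theta)-O(s)$. Both bounds are uniform in $\theta$. Thus, for small $s_0$, we have $\ip{\theta}{\gamma_i'}\ge c_0$ throughout $[0,s_0]$. This proves \eqref{grow}.

Put $s_l=s_0(1-2^{-l})$. Let $\phi^{l,i}$ be the rule of Lemma~\ref{lem_local} for $t_0=\gamma_i(s_l)$ and $\rho=4^{-l}$. The constants $c,C,N$ of that lemma can be taken to be the same on all the arcs $\gamma_i([0,s_0])$. For a large integer $L$, define the mixture
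\begin{align}
\phi=\sum_{l>L}\frac{2^{L-l}}{m}\sum_{i=1}^m\phi^{l,i}. \label{rule}
\end{align}
It is a selection rule that equals $\phi^*$ outside a compact set, and $G_\theta(\phi)$ is the corresponding mixture of the $G_\theta(\phi^{l,i})$.

Fix the parameter, and let $j$ be the least integer greater than $L$ with $\|\theta\|\le4^j$. Write $H=h_{s_j}(\theta)$ and $w=1+\tr\Lambda$. By \eqref{local1}, $G_\theta(\phi^{l,i})>0$ for all $l\ge j$, and $G_\theta(\phi^{j,i})\ge c\,4^{-Nj}we^H$ for at least one $i$.

If $L<l<j$, then $\|\theta\|>4^{j-1}$, so $2^{-l}\|\theta\|\ge2^{j-1}$. Put $c_1=c_0s_0/4$ and take $L$ so large that $C2^{-L}\le c_1$. Since $s_j-s_l\ge s_02^{-l-1}$, inequality \eqref{grow} gives
\begin{align*}
\ip{\theta}{\gamma_i(s_l)}+C4^{-l}\|\theta\|\le H-c_12^{-l}\|\theta\|\le H-c_12^{j-1}.
\end{align*}
Applying \eqref{local2} to these terms, whose total weight is at most one, we obtain
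\begin{align*}
G_\theta(\phi)\ge we^H\Big\{\frac{c}{m}\,2^{-j}4^{-Nj}-C\exp(-c_12^{j-1})\Big\}.
\end{align*}
If $L$ is large enough, the expression in braces is positive for every $j>L$. This choice of $L$ does not depend on the parameter, so $G_\theta(\phi)>0$ everywhere.
\end{proof}

\section{Inadmissibility in order selection}\label{sec:order}

In this section $q=1$, and we write $z,\mu,\sigma^2$ for $Z,M,\Sigma$. Nested projections satisfy no relation like $P_\emptyset+P_{12}=P_1+P_2$, so a different exchange is needed. We find one at the points where four models tie. It is an antisymmetric combination of first derivatives, in the spirit of the fact that an admissible linear estimator of a normal mean must be symmetric \citep{Cohen}.

For $0<r_1<r_2<r_3<r_4$, put $m_i=\log(r_{i+1}/r_i)/(r_{i+1}-r_i)$ and
\begin{align}
\Gamma_4(r)=2m_2-(m_1-m_2)(r_4m_3-r_2m_2)+(m_2-m_3)(r_3m_2-r_1m_1). \label{Gamma4}
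\end{align}

\begin{lemma}\label{lem_four}
Consider four nested models, numbered from the largest to the smallest. Suppose that their residual sums of squares at $t_0=(z,T)$ are $r_1<r_2<r_3<r_4$. Then there are $\alpha_j$ and $v_j$, $j=1,\dots,4$, continuous in $t_0$ and free of the parameters, that satisfy \eqref{balance} and \eqref{exchange} with $\Gamma=\Gamma_4(r)$, all sums being taken over these four models.
\end{lemma}

\begin{proof}
For a function $\varphi$, write $\Delta_i\varphi=\{\varphi(r_{i+1})-\varphi(r_i)\}/(r_{i+1}-r_i)$. Define $\omega,\tilde\omega\in\mathbb{R}^4$ by requiring, for all $\varphi$,
\begin{align*}
\sum_j\omega_j\varphi(r_j)=\Delta_2\varphi-\Delta_1\varphi,\qquad
\sum_j\tilde\omega_j\varphi(r_j)=\Delta_3\varphi-\Delta_2\varphi .
\end{align*}
Then $\sum\omega_j=\sum\omega_jr_j=0$, and likewise for $\tilde\omega$. Put
\begin{align*}
P=\sum_j\omega_jP_j,\qquad \xi=\sum_j\omega_jr_j\log r_j=r_3m_2-r_1m_1,\qquad \delta=(Pz,\xi)\in\mathbb{E}.
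\end{align*}
Define $\tilde P$, $\tilde\xi=r_4m_3-r_2m_2$ and $\tilde\delta$ in the same way from $\tilde\omega$. Let $\partial$ and $\tilde\partial$ denote the derivatives at $t_0$ in the directions $\delta$ and $\tilde\delta$, with $\omega$ and $\tilde\omega$ held fixed. We take
\begin{align*}
v_j=r_j(\omega_j\tilde\delta-\tilde\omega_j\delta),\qquad
\alpha_j=\ip{v_j}{\nabla f_j}=\omega_j\tilde\partial R_j-\tilde\omega_j\partial R_j .
\end{align*}
Clearly $\sum v_j=0$. Since the models are nested, $z^\top P_jP_kz=T-\max(r_j,r_k)$. Therefore
\begin{align*}
\partial R_j=\xi+2\sum_k\omega_k\max(r_j,r_k)=\xi+2\cdot1_{\{j=2\}},\qquad
\tilde\partial R_j=\tilde\xi+2\cdot1_{\{j=3\}}.
\end{align*}
As $\omega_3=\tilde\omega_2=1/(r_3-r_2)$, it follows that $\sum\alpha_j=0$, which completes \eqref{balance}. It also follows that
\begin{align}
\sum_j\alpha_j\log r_j=\tilde\xi(m_2-m_1)-\xi(m_3-m_2)+2m_2=\Gamma_4(r). \label{alog}
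\end{align}

Next let $F=\sum_j\omega_jR_j\ell_j$ and $\tilde F=\sum_j\tilde\omega_jR_j\ell_j$. By \eqref{ell} and $\sum\omega_j=0$, at any point $t'=(z',T')$ we have
\begin{align}
F(t')=\sum_j\omega_jR_j(t')\log R_j(t')-2\mu^\top Pz', \label{F}
\end{align}
and similarly for $\tilde F$. In particular,
\begin{align}
F(t_0)=-2\sigma^2\ip{\theta}{\delta},\qquad \tilde F(t_0)=-2\sigma^2\ip{\theta}{\tilde\delta}. \label{Ftheta}
\end{align}
By the product rule, the left side of \eqref{exchange} equals
\begin{align*}
\sum_j(\omega_j\tilde\partial-\tilde\omega_j\partial)(R_jg_j)
=\tilde\partial F-\partial\tilde F+F(t_0)\ip{\theta}{\tilde\delta}-\tilde F(t_0)\ip{\theta}{\delta}.
\end{align*}
The last two terms cancel by \eqref{Ftheta}. By \eqref{F},
\begin{align*}
\tilde\partial F-\partial\tilde F=\sum_j\alpha_j(1+\log r_j)-2\mu^\top(P\tilde P-\tilde PP)z .
\end{align*}
Nested projections commute, so this equals $\Gamma_4(r)$ by \eqref{alog}.
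\end{proof}

A fifth model supplies the configuration required by Theorem~\ref{th_general}.

\begin{theorem}\label{th_order}
Let $q=1$ and $n\ge p+3$, and let $\mathcal J$ consist of $k\ge5$ models $J_1\subsetneq\dots\subsetneq J_k$. Then the rules that minimize AIC, AICc and BIC are each strictly dominated.

More generally, $\phi^*$ is strictly dominated if $\pi_{J_1}<\dots<\pi_{J_k}$ and one of the following holds:
\begin{enumerate}
\item[(a)] $\pi_{J_5}-\pi_{J_1}\le\log2$;
\item[(b)] $\pi_{J_1},\dots,\pi_{J_5}$ are rational;
\item[(c)] $\pi_{J_1},\dots,\pi_{J_5}$ are rational multiples of $\log n$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{pen}, AIC and AICc satisfy (b) and BIC satisfies (c). It suffices to prove the general statement. We use the subscript $j$ for $J_j$.

Choose $z$ in the range of $P_5-P_1$ with $\|(P_{j+1}-P_j)z\|^2=e^{-\pi_j}-e^{-\pi_{j+1}}$ for $j\le4$, and let $t^*=(z,e^{-\pi_1})$. At this point $R_j=e^{-\pi_j}$ for $j\le5$, while $S$ and all later $R_j$ equal $e^{-\pi_5}$. Thus $f_1=\dots=f_5=0$ and $f_j>0$ for $j>5$. The gradients $\nabla f_j=(-2P_jz,1)/R_j$, $j\le5$, are linearly independent, because the increments $(P_{j+1}-P_j)z$ are nonzero and orthogonal.

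Within a small neighborhood of $t^*$, define for $i=1,\dots,5$
\begin{align*}
\mathcal N_i=\{t:\text{the four values }f_j(t),\ j\le5,\ j\ne i,\text{ are equal and less than }f_i(t)\}.
\end{align*}
This is a manifold of dimension $p-2\ge2$ that satisfies Definition~\ref{def}(i). On $\mathcal N_i$, the four residual sums of squares are proportional to the $e^{-\pi_j}$. The function $\Gamma_4$ is homogeneous of degree $-1$, so by Lemma~\ref{lem_nonzero} it is nonzero and of constant sign on $\mathcal N_i$. Take $\alpha$ and $v$ from Lemma~\ref{lem_four}, with $\alpha_J=0$ for all other models, and reverse their signs if $\Gamma_4<0$. This shows that $\mathcal N_i$ is an exchange manifold.

The map $(f_1,\dots,f_5)$ is a submersion at $t^*$. For small $\varepsilon>0$, there are therefore points $t_1,\dots,t_5$ within $O(\varepsilon)$ of $t^*$ with $f_j(t_i)=\varepsilon1_{\{i=j\}}$ for $i,j\le5$. Then $t_i\in\mathcal N_i$. A nonzero normal to $\mathcal N_i$ at $t_i$ is a positive multiple of a vector
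\begin{align*}
\theta=\sum_{j\le5,\ j\ne i}\kappa_j\nabla f_j(t_i),\qquad \sum_j\kappa_j=0,\qquad \max_j|\kappa_j|=1 .
\end{align*}
Some $\kappa_l$ is at least $1/3$. By Taylor's formula, uniformly in $\kappa$,
\begin{align*}
\ip{\theta}{t_l-t_i}=\sum_{j\le5,\ j\ne i}\kappa_j\{f_j(t_l)-f_j(t_i)\}+O(\varepsilon^2)=\kappa_l\varepsilon+O(\varepsilon^2).
\end{align*}
This is positive for small $\varepsilon$. Hence $\mathcal K=\{t_1,\dots,t_5\}$ satisfies \eqref{hide}, and Theorem~\ref{th_general} applies.
\end{proof}

\section{Inadmissibility in subset selection}\label{sec:subset}

Now let $q$ be arbitrary and $p\ge3$. Write ${\rm F}=\{1,\dots,p\}$ for the full model and $K^c={\rm F}\setminus K$. We assume that $K^c\in\mathcal J$ for every $K\subset\{1,2,3\}$. This covers the search over all subsets, with or without compulsory covariates such as an intercept. Any three optional covariates may be given the labels $1,2,3$.

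We also assume that $\tau_k=\exp(\pi_{\rm F}-\pi_{K^c})-1$ depends only on $k=|K|$, and that
\begin{align}
0<\tau_1<\tau_2/2<\tau_3/3. \label{tau}
\end{align}
The three criteria \eqref{pen} satisfy \eqref{tau}, because for each of them $\tau_k$ is an increasing, strictly convex function of $k$ with $\tau_0=0$. For AIC and BIC this is immediate. For AICc, write $\pi_J=A/x-q$ with $A=q(2n-q-1)$ and $x=n-|J|-q-1$. Then $0<x<A/2$, and on this interval $e^{-A/x}$ is increasing and strictly convex.

Normalize the leading $3\times3$ block of $(X^\top X)^{-1}$ to a correlation matrix, and let $\lambda\in(0,1]$ be its smallest eigenvalue. Thus $\lambda=1$ means that the first three least squares coefficients of a response are uncorrelated, as they are in an orthogonal design.

\begin{theorem}\label{th_subset}
Under the assumptions above, suppose that $\lambda=1$ or $\tau_3\le\lambda/4$. Then $\phi^*$ is strictly dominated. In particular, this holds for AIC, AICc and BIC with any number of responses.
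\end{theorem}

\begin{proof}
For $a\le p$, let $e_a\in\mathbb{R}^p$ be a unit vector orthogonal to all columns of $U^\top X$ except the $a$-th. These vectors are the normalized rows of $(U^\top X)^{-1}$, up to sign, so they form a basis. The Gram matrix of $e_1,e_2,e_3$ has smallest eigenvalue $\lambda$. The matrix $Q_K=I_p-P_{K^c}$ is the projection onto ${\rm span}\{e_a:a\in K\}$. We abbreviate $Q_{\{a\}}$ to $Q_a$.

Let $K\subset\{1,2,3\}$ with $|K|\ge2$. Say that $x\in{\rm span}\{e_1,e_2,e_3\}$ is \emph{of type $K$} if, with $u=Q_Kx$,
\begin{gather}
\|u\|^2=\tau_{|K|},\qquad \|Q_Hx\|^2>\tau_{|H|}\ \text{ for all other nonempty }H\subset\{1,2,3\}, \label{type1}\\
u=\sum_{a\in K}\beta_aQ_au\quad\text{with all }\beta_a>0. \label{type2}
\end{gather}

\medskip
\emph{Step 1: vectors of type $K$ give exchange manifolds.}
Take $Z^0\in\mathbb{R}^{p\times q}$ with $e_a^\top Z^0=0$ for $a\le3$ and $\|e_a^\top Z^0\|$ large for every $a>3$. For $x$ of type $K$ and a unit vector $y\in\mathbb{R}^q$, put
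\begin{align*}
t(x,y)=(Z,\,I_q+Z^\top Z),\qquad Z=Z^0+xy^\top .
\end{align*}
At this point $\det R_{H^c}=1+\|Q_Hx\|^2$ for $H\subset\{1,2,3\}$. If $J$ omits some $a>3$, then $\det R_J\ge1+\|e_a^\top Z\|^2$, which is large. By \eqref{type1}, the minimizers of $f_J$ are exactly ${\rm F}$ and $K^c$. A single $Z^0$ serves for any finite set of vectors $x$.

Let $\mathcal N$ be a small neighborhood of $t(x,y)$ in the set
\begin{align*}
\{t: f_{\rm F}=f_{K^c},\ {\rm rank}(Q_KZ)=1\}.
\end{align*}
The rank condition defines a smooth manifold and does not involve $T$, while $f_{K^c}-f_{\rm F}$ has nonzero derivative in $T$. Hence $\mathcal N$ is a smooth manifold, and its dimension is positive. The two gradients in \eqref{f} are nonzero, and $Q_K$ annihilates the first component of $\nabla f_{K^c}$ but not that of $\nabla f_{\rm F}$. So Definition~\ref{def}(i) holds with $\mathcal A=\{{\rm F},K^c\}$.

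On $\mathcal N$, extend $u$ and $y$ continuously so that $Q_KZ=uy^\top$ and $y^\top S^{-1}y=1$. The vectors $Q_au$, $a\in K$, form a basis of the range of $Q_K$, so \eqref{type2} persists with continuous $\beta_a>0$. For $H\subset K$, put $u_H=Q_Hu$ and $\kappa_H=1+\|u_H\|^2$. Then
\begin{gather*}
P_{H^c}Z=Z-u_Hy^\top,\qquad R_{H^c}=S+\|u_H\|^2yy^\top,\\
R_{H^c}^{-1}=S^{-1}-(1-\kappa_H^{-1})S^{-1}yy^\top S^{-1}.
\end{gather*}
Substitution in \eqref{ell} yields
\begin{align}
\ell_{H^c}=A_0+\log\kappa_H+\frac{A_1+2u_H^\top MS^{-1}y}{\kappa_H}, \label{ellH}
\end{align}
where $A_0$ and $A_1$ do not depend on $H$.

Let $\omega_K=1$, $\omega_{\{a\}}=-\beta_a$ for $a\in K$, $\omega_\emptyset=\sum\beta_a-1$, and $\omega_H=0$ otherwise. Then $\sum\omega_H=0$ and $\sum\omega_Hu_H=0$. Taking the inner product of the latter equation with $u$ gives $\sum\omega_H\|u_H\|^2=0$. Set $\alpha_{H^c}=\omega_H\kappa_H$, and let all other $\alpha_J$ and all $v_J$ be zero. Then \eqref{balance} holds, and $\alpha_J\le0$ outside $\mathcal A$. By \eqref{ellH}, with $\chi(s)=(1+s)\log(1+s)/s$,
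\begin{align*}
\sum_J\alpha_J\ell_J=\sum_H\omega_H\kappa_H\log\kappa_H
=\sum_{a\in K}\beta_a\|Q_au\|^2\big\{\chi(\|u\|^2)-\chi(\|Q_au\|^2)\big\}.
\end{align*}
This is free of the parameters. It is positive, because $\chi$ is strictly increasing and $u$ is parallel to at most one $e_a$. Thus $\mathcal N$ is an exchange manifold.

\medskip
\emph{Step 2: reduction of \eqref{hide} to three dimensions.}
Suppose that $\mathcal X$ is a nonempty finite set of vectors, each of some type. Suppose also that for each $x\in\mathcal X$, with its $K$ and $u$,
\begin{gather}
2u^\top(x'-x)>\|u\|^2\|x'-x\|^2\quad\text{for some }x'\in\mathcal X, \label{P1}\\
\{Q_Kx':x'\in\mathcal X\}\text{ spans the range of }Q_K. \label{P2}
\end{gather}
Let $\mathcal K$ consist of the points $t(x,y)$, where $x\in\mathcal X$ and $y$ runs over the standard basis vectors of $\mathbb{R}^q$ and their negatives. We verify \eqref{hide}.

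The normals to $\mathcal N$ at $t(x,y)$ are the vectors
\begin{align*}
\theta=b\,\nabla(f_{K^c}-f_{\rm F})+(W,O),\qquad b\in\mathbb{R},\quad Q_KW=W,\quad W^\top u=0,\quad Wy=0 .
\end{align*}
With $\tau=\|u\|^2$, formula \eqref{f} gives
\begin{align*}
\nabla(f_{K^c}-f_{\rm F})=\frac{1}{1+\tau}\big(2uy^\top+2\tau Zyy^\top,\ -\tau yy^\top\big).
\end{align*}
Hence $\theta\in\Theta$ forces $b\ge0$. If $b>0$, take $x'$ from \eqref{P1}. Since $Wy=0$,
\begin{align*}
\ip{\theta}{t(x',y)-t(x,y)}=\frac{b}{1+\tau}\big\{2u^\top(x'-x)-\tau\|x'-x\|^2\big\}>0 .
\end{align*}
If $b=0$ and $W\ne O$, then $\ip{\theta}{t(x',y')-t(x,y)}=x'^\top Wy'$. Choose $y'$ with $Wy'\ne0$, use \eqref{P2} to find $x'$ with $x'^\top Wy'\ne0$, and change the sign of $y'$ if necessary. Thus \eqref{hide} holds. By Theorem~\ref{th_general}, it remains to construct $\mathcal X$.

\medskip
\emph{Step 3: the case $\lambda=1$.}
Use coordinates in the orthonormal system $e_1,e_2,e_3$. Put $b=\sqrt{\tau_2/2}$ and $a=\sqrt{\tau_3-\tau_2}$. By \eqref{tau}, $a>b>\sqrt{\tau_1}$. For small $\varepsilon>0$, the vectors
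\begin{align*}
x=(b,\,b,\,a+\varepsilon),\qquad x'=\big(b+\varepsilon,\,b+\varepsilon,\,\{\tau_3-2(b+\varepsilon)^2\}^{1/2}\big)
\end{align*}
are of types $\{1,2\}$ and $\{1,2,3\}$, respectively, with all coefficients in \eqref{type2} equal to one. We have $\|x'-x\|^2=O(\varepsilon^2)$, whereas
\begin{align*}
2(Q_{\{1,2\}}x)^\top(x'-x)=4b\varepsilon,\qquad 2x'^\top(x-x')=2a\varepsilon+O(\varepsilon^2).
\end{align*}
So each of the two vectors satisfies \eqref{P1} by means of the other. Let $\mathcal X$ consist of $x$, $x'$ and their images under all sign changes of the coordinates. Then \eqref{P1} and \eqref{P2} both hold.

\medskip
\emph{Step 4: the case $\tau_3\le\lambda/4$.}
Choose the signs of $e_1$ and $e_3$ so that $e_1^\top e_2\ge0$ and $e_2^\top e_3\ge0$. Put
\begin{align*}
b=\sqrt{(1+e_1^\top e_2)/2},\qquad b'=\sqrt{(1+e_2^\top e_3)/2},\qquad A=\sqrt{2\tau_3/\tau_2}.
\end{align*}
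Then $b,b'\in(0.7,1)$ and $A>\sqrt3>1.7$. Define $x$ and $x'$ by prescribing their inner products with $(e_1,e_2,e_3)$ to be $\sqrt{\tau_2}\,(b,b,A)$ and $\sqrt{\tau_2}\,(A,b',b')$, respectively.

The vector $u=Q_{\{1,2\}}x=\sqrt{\tau_2}\,(e_1+e_2)/(2b)$ has $\|u\|^2=\tau_2$ and satisfies \eqref{type2}. Moreover, $\|Q_ax\|^2\ge\tau_2/2>\tau_1$ for $a=1,2$, and $\|Q_Hx\|^2\ge2\tau_3$ whenever $3\in H$. So $x$ is of type $\{1,2\}$. In the same way, $x'$ is of type $\{2,3\}$. Condition \eqref{P2} holds for $\mathcal X=\{x,x'\}$ because $A\ne b'$ and $A\ne b$. Finally,
\begin{align*}
2u^\top(x'-x)&=\tau_2(A+b'-2b)/b\ \ge\ \tau_2(A-1.3),\\
\|u\|^2\|x'-x\|^2&\le\frac{\tau_2^2}{\lambda}\big\{(A-b)^2+(b-b')^2+(A-b')^2\big\}\\
&\le\frac{2\tau_2^2}{\lambda}\{A-\min(b,b')\}^2\ \le\ \tau_2\,\frac{(A-0.7)^2}{A^2}.
\end{align*}
The last step uses $2\tau_2/\lambda=4\tau_3/(\lambda A^2)\le A^{-2}$. Writing $A=1.7+s$ with $s>0$, we find
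\begin{align*}
A^2(A-1.3)-(A-0.7)^2=0.156+2.25s+2.8s^2+s^3>0 .
\end{align*}
This proves \eqref{P1} for $x$. The same calculation proves it for $x'$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Order selection}

The variable selection experiment of \citet{Matsuda}, modeled on that of \citet{Hurvich}, has $n=20$ and ten nested models. Theorem~\ref{th_order} applies to it for every design matrix of full rank. In that setting there is thus a selection rule with smaller expected discrepancy than AICc at all parameter values. We do not claim that the modified criterion of \citet{Matsuda} is such a rule.

The theorem also covers the choice of the degree of a polynomial whenever degrees $0$ to $4$ are among the candidates. Condition (a) extends it to other penalties. For a criterion of the form $-2\log(\text{maximum likelihood})+\kappa|J|$, with covariates added one at a time, it holds as soon as $0<\kappa\le(n\log2)/4$.

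\subsection{Subset selection}

For AICc, the condition $\tau_3\le\lambda/4$ reads
\begin{align*}
\frac{3q(2n-q-1)}{(n-p-q-1)(n-p-q+2)}\le\log\Big(1+\frac{\lambda}{4}\Big).
\end{align*}
For AIC and BIC, the left side is replaced by $6q/n$ and $3q(\log n)/n$, respectively. Only three of the coefficient estimates enter the condition.

For example, take $p=10$ and $\lambda=1/2$. The condition for AICc holds for $n\ge70$ when $q=1$, and for $n\ge123$ when $q=2$. More generally, suppose that $q$ is fixed, $\lambda$ stays away from zero and $p/n$ stays away from one. Then subset selection by each of the three criteria is inadmissible for all large $n$.

\section{Conclusion}\label{sec:concl}

We have shown that AIC, AICc and BIC can be uniformly improved as selection rules under the Kullback--Leibler discrepancy, with the candidate fits left unchanged. The universal admissibility in Proposition~\ref{prop_k} therefore fails when the fitted variance is evaluated together with the fitted mean.

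Several cases remain undecided: order selection with fewer than five models or with several responses, subset selection with fewer than three optional covariates, and correlated designs with $\tau_3>\lambda/4$. We do not claim that the numbers five and three are sharp. Also, the rule \eqref{rule} departs from $\phi^*$ only near ties of the criterion, and its guaranteed gain is too small to be seen in a simulation. It would be useful to know how large a gain is compatible with domination, particularly when $p$ is proportional to $n$.

\appendix

\section{Local improvement}

In this appendix, $c$ and $C$ are positive constants that may change from line to line. They, and the constants implied by $O(\cdot)$, may depend on the compact set under consideration. They do not depend on the parameter, on the point chosen in that set, or on the small radii. We write $w=1+\tr\Lambda$, and note that $\|M\|\le w$.

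\begin{lemma}\label{lem_flow}
On an exchange manifold there are continuous vectors $u_{JK}=-u_{KJ}\in\mathbb{E}$, for $J,K\in\mathcal A$, such that $\ip{u_{JK}}{\nabla f_J-\nabla f_K}=0$ and $v_J=\sum_{K}u_{JK}$.
\end{lemma}

\begin{proof}
Consider the linear map $u\mapsto(\sum_Ku_{JK})_{J\in\mathcal A}$ on the antisymmetric arrays that satisfy the orthogonality conditions. A family $(x_J)$ is orthogonal to its range if and only if $x_J-x_K=\kappa_{JK}(\nabla f_J-\nabla f_K)$ for some scalars $\kappa_{JK}$. Adding these equations around a triangle and using the independence of the gradients shows that all $\kappa_{JK}$ are equal.

The orthogonal complement of the range therefore consists of the families $x_J=x+\kappa\nabla f_J$. By \eqref{balance}, $(v_J)$ lies in the range. The domain varies continuously and the map has constant rank, so the preimage of least norm is continuous.
\end{proof}

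\begin{lemma}\label{lem_drop}
Let $K\subsetneq J$, and let $\mathcal C$ be a compact subset of $\{S\succ O\}$. There is a function $\zeta(t)\ge0$, depending on the parameter, such that $\ell_J-\ell_K\ge c\zeta-C$ on $\mathcal C$. The average of $\zeta$ over any ball in $\mathcal C$ of sufficiently small radius $r$ is at least $cr^2\tr\Lambda$.
\end{lemma}

\begin{proof}
Put $\Delta=(P_J-P_K)Z$, $V=\Delta R_J^{-1}$, $W=(I_p+\Delta R_J^{-1}\Delta^\top)^{-1}$ and $\zeta=\tr(V\Lambda V^\top)$. Since $R_K=R_J+\Delta^\top\Delta$, the Woodbury formula gives
\begin{align*}
R_J^{-1}-R_K^{-1}=V^\top WV,\qquad
R_J^{-1}Z^\top P_J-R_K^{-1}Z^\top P_K=V^\top(I_p+WVZ^\top P_K).
\end{align*}
On $\mathcal C$ we have $W\succeq cI_p$. Also $\|MV^\top\|^2\le\zeta$, because $M^\top M\preceq\Lambda$. Hence \eqref{ell} gives $\ell_J-\ell_K\ge c\zeta-C\sqrt\zeta-C$, which implies the first assertion.

Fix a unit vector $x$ in the range of $P_J-P_K$, and let $y$ be a leading unit eigenvector of $\Lambda$. Then $\zeta\ge(x^\top Vy)^2\tr\Lambda/q$. In the coordinates $(Z,R_J)$, the function $x^\top Vy=x^\top ZR_J^{-1}y$ has nonzero derivative in $Z$. By compactness, its gradient in $t$ is bounded away from zero and its second derivatives are bounded, uniformly over $\mathcal C$ and over unit vectors $y$. Its root mean square on a ball of radius $r$ is therefore at least $cr-Cr^2$.
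\end{proof}

\begin{lemma}\label{lem_local}
Let $\mathcal C$ be a compact subset of an exchange manifold. There are positive constants $c,C,N$ with the following property. For each $t_0\in\mathcal C$ and each sufficiently small $\rho>0$, the threshold being independent of $t_0$, there is a rule $\phi(t)$ that equals $\phi^*$ for $\|t-t_0\|>C\rho$ and satisfies
\begin{align}
G_\theta(\phi)&\ge c\rho^Nw\,e^{\ip{\theta}{t_0}}&&\text{if }\|\theta\|\le1/\rho, \label{local1}\\
G_\theta(\phi)&\ge-Cw\,e^{\ip{\theta}{t_0}+C\rho\|\theta\|}&&\text{for all parameter values.} \label{local2}
\end{align}
\end{lemma}

\begin{proof}
A \emph{move} $J\to K$ consists of a weight $b>0$ and a ball on which $J$ is the unique minimizer of the criterion. Its \emph{value} is $b$ times the average of $g_J-g_K$ over the ball, where $g_J$ is as in \eqref{exchange}. We first construct finitely many moves of positive total value, and then convert them into a rule.

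By Definition~\ref{def}(i), there are bounded vectors $\nu_J$ with $\ip{\nu_J}{\nabla f_K(t_0)}=1_{\{J=K\}}$ for $J,K\in\mathcal A$. Let $u_{JK}$ be as in Lemma~\ref{lem_flow}, and put $\eta=\rho^{14}$. With a large constant $A$ and a small constant $\varepsilon$, use the following moves.
\begin{enumerate}
\item[(a)] For each ordered pair $J\ne K$ in $\mathcal A$, take a move $J\to K$ with weight $1/\eta$, radius $\eta^2$ and center
\begin{align*}
t_0+\eta\{u_{JK}/2-A(\nu_J+\nu_K)\}-\eta^{3/2}\nu_J .
\end{align*}
\item[(b)] For each pair with $\alpha_J>0>\alpha_K$, take a move $J\to K$ with weight $\alpha_J|\alpha_K|/\sum_H\max(\alpha_H,0)$, radius $\eta^2$ and center $t_0-\eta\nu_J$. Here necessarily $J\in\mathcal A$.
\item[(c)] For one pair $K\subsetneq J$ in $\mathcal A$, take a move $J\to K$ with weight $\varepsilon$, radius $\rho^2$ and center $t_0-\rho\nu_J$.
\end{enumerate}

We check that these are moves when $\rho$ is small. By compactness, no model outside $\mathcal A$ is a minimizer near $\mathcal C$. On a ball in (a), $f_J-f_K=-\eta^{3/2}+O(\eta^2)$, and for every other $H\in\mathcal A$,
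\begin{align*}
f_J-f_H=\eta\{\ip{u_{JK}}{\nabla f_J-\nabla f_H}/2-A\}+O(\eta^{3/2}).
\end{align*}
This is negative if $A$ is large. On the balls in (b) and (c), for every $H\in\mathcal A\setminus\{J\}$, the difference $f_J-f_H$ equals $-\eta+O(\eta^2)$ and $-\rho+O(\rho^2)$, respectively.

Suppose that $\|\theta\|\le1/\rho$. All the balls lie within $O(\rho)$ of $t_0$. In this region $c\le e^{\ip{\theta}{t-t_0}}\le C$, and the first and second derivatives of every $g_J$ are $O(w\rho^{-2})$.

In (a), points of the balls for $J\to K$ and $K\to J$ lie within $O(\eta)$ of $t_0$ and differ by $\eta u_{JK}+O(\eta^{3/2})$. The values of these two moves therefore add up to
\begin{align*}
\ip{u_{JK}}{\nabla g_J(t_0)-\nabla g_K(t_0)}+O(\eta^{1/2}w\rho^{-2}).
\end{align*}
Summing over unordered pairs gives $\sum_J\ip{v_J}{\nabla g_J(t_0)}+O(\rho^5w)$. The moves in (b) have total value $\sum_J\alpha_Jg_J(t_0)+O(\rho^5w)$. By Lemma~\ref{lem_drop}, applied to a compact neighborhood of $\mathcal C$, the move in (c) has value at least $\varepsilon(c\rho^4\tr\Lambda-C)$. By \eqref{exchange}, the total value of all the moves is at least
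\begin{align*}
\Gamma-\varepsilon C+\varepsilon c\rho^4\tr\Lambda-C\rho^5w .
\end{align*}
Fix $\varepsilon$ with $\varepsilon C\le\frac12\min_{\mathcal C}\Gamma$. For small $\rho$, the total value is then at least $c\rho^4w$.

Now start from $\phi^*$. For each move $J\to K$, with weight $b$ and ball $\mathcal B$, transfer the probability
\begin{align*}
\frac{\rho^{N_0}\,b}{{\rm vol}(\mathcal B)\,\psi(t)},\qquad N_0=28D+15,
\end{align*}
from $J$ to $K$ at each $t\in\mathcal B$. We have $b=O(\rho^{-14})$, ${\rm vol}(\mathcal B)\ge c\rho^{28D}$ and $\psi\ge c$. The transfers at any point thus add up to $O(\rho)$, so the result is a selection rule $\phi$. It does not depend on the parameter.

By \eqref{gain}, $G_\theta(\phi)$ equals $\rho^{N_0}e^{\ip{\theta}{t_0}}$ times the total value. This gives \eqref{local1} with $N=N_0+4$. Inequality \eqref{local2} follows from \eqref{gain}, because $\phi$ and $\phi^*$ differ only within $C\rho$ of $t_0$, where $|\ell_J|\psi\le Cw$.
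\end{proof}

\section{Nonvanishing of $\Gamma_4$}

We use the Hermite--Lindemann theorem \citep[Chapter~1]{Baker}: $e^a$ is transcendental for every nonzero algebraic number $a$. It implies that $\log n$ is transcendental for every integer $n\ge2$.

\begin{lemma}\label{lem_nonzero}
Let $0<r_1<r_2<r_3<r_4$ and $l_i=\log(r_{i+1}/r_i)$. Then $\Gamma_4(r)\ne0$ in each of the following cases: (a) $r_4\le2r_1$; (b) all $l_i$ are rational; (c) all $l_i$ are rational multiples of $\log n$.
\end{lemma}

\begin{proof}
By homogeneity, take $r_1=1$.

(a) We have $1>m_1>m_2>m_3>1/2$. The quantities $r_3m_2-r_1m_1$ and $r_4m_3-r_2m_2$ are differences of consecutive slopes of the strictly convex function $r\log r$, so they are positive. The second is less than $3/2$. Hence \eqref{Gamma4} gives $\Gamma_4>1-\frac12\cdot\frac32>0$.

(b) Write $r_i=x_0^{k_i}$, where $x_0=e^{1/b}$ for a positive integer $b$ and $0=k_1<k_2<k_3<k_4$ are integers. In $r_2\Gamma_4(r)$, substitute $x^{k_i}$ for $r_i$ and $l_i/(x^{k_{i+1}}-x^{k_i})$ for $m_i$, keeping the $l_i$ fixed. The result is a rational function of $x$ with rational coefficients.

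As $x\to\infty$, the products $r_2m_1$, $r_3m_2$ and $r_4m_3$ tend to $l_1$, $l_2$ and $l_3$, while $r_1m_1$, $r_2m_2$ and $r_2m_3$ tend to zero. The rational function thus tends to $-l_1l_3\ne0$. It is not identically zero, so it cannot vanish at the transcendental number $x_0$.

(c) The $r_i$ are algebraic, and each $m_i$ is $\log n$ times a positive algebraic number. Thus $\Gamma_4=a_1\log n+a_2(\log n)^2$ with algebraic $a_1>0$ and algebraic $a_2$. This is nonzero because $\log n$ is transcendental.
\end{proof}

\end{document}
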